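\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{On Return Times and the Exact Compression Ratio of the Sliding Window Lempel-Ziv Algorithm for the Squarefree Numbers, with Bounds for the Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the Sliding Window Lempel-Ziv (SWLZ) algorithm compresses the indicator sequence of the squarefree numbers $s_1<s_2<\cdots$, whose word frequencies define a zero entropy process. Let $c=2\lim N^{-1}\sum_{s_j\le N}\sqrt{s_{j+2}-s_j}$. We prove that a typical word of length $n$ has return time $\exp((c+o(1))\sqrt n)$. As the window size $n_w$ grows, the first $N$ symbols are parsed into $(c^2+o(1))N/\ln^2 n_w$ phrases, uniformly in $N\ge n_w$. The case $n_w=N$ is an asymptotic formula for the Lempel-Ziv complexity of the squarefree numbers. We prove corresponding formulas for every sieve by pairwise coprime moduli with counting function asymptotic to $\kappa x^\alpha/\ln x$, where $0<\alpha\le1/2$, and obtain explicit totally ergodic processes with stretched exponential return times. For the primes up to $N$, we prove unconditionally that the Lempel-Ziv complexity and the automaticity both lie between $N/(\ln N)^{3+o(1)}$ and $N/(\ln N)^{2-o(1)}$.
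\end{abstract}

\section{Introduction}
Return times have been a basic tool for studying the Lempel-Ziv algorithm~\cite{ZL77} since the work of Wyner and Ziv~\cite{WZ89}. Ornstein and Weiss~\cite{OW} proved that the return time $R_n$ of a word of length $n$ in an ergodic source grows exponentially at the entropy rate, and Wyner and Ziv~\cite{WZ94} showed that the Sliding Window Lempel-Ziv (SWLZ) algorithm compresses to that rate. At zero entropy these theorems give neither the size of $R_n$ nor the speed at which the compression ratio vanishes. Kim and Park~\cite{KP} found the growth of $R_n$ for irrational rotations, and Kim and Marmi~\cite{KM} for almost every interval exchange.

Jain and Bansal~\cite{JB,JB2} proposed to study zero entropy sources through a law of the form $\log R_n/f(n)\to\mathrm{const}$. From such a law, together with an assumption on its speed of convergence, they derived an upper bound on the compression ratio of SWLZ. They illustrated the bound with the hypothetical cases $f(n)=\sqrt n$ and $f(n)=\sqrt[3]n$, and asked for totally ergodic processes obeying the law with $f(n)$ other than $\log n$.

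We show that these two cases are the laws of the squarefree and the cubefree numbers. We compute the constants, prove the required speed of convergence, and prove a matching lower bound on the compression ratio. The results hold for the individual arithmetic sequence, even when the window is as long as the input. In particular, the Lempel-Ziv complexity of the squarefree numbers $s_1<s_2<\cdots$ up to $N$ is
\begin{equation}\label{headline}
(c^2+o(1))\frac{N}{\ln^2N},\qquad c=\lim_{N\to\infty}\frac2N\sum_{s_j\le N}\sqrt{s_{j+2}-s_j}.
\end{equation}
Numerically, $c$ is about $2.18$. Sampling the associated process at an irrational rate gives a totally ergodic process of the kind asked for in~\cite{JB}.

The word frequencies of these sequences go back to Mirsky~\cite{Mirsky}. Cellarosi and Sinai~\cite{CS} identified the squarefree process with a group rotation, and El Abdalaoui, Lema\'nczyk and de la Rue~\cite{ALR} treated more general sieves. The number of distinct words grows exponentially with their length~\cite{ALR}, so a count of all words gives no useful compression bound. Kasjan and Keller~\cite{KK} estimated covering numbers of these systems in the Besicovitch distance. Other work on intermediate growth includes the multiperiodic processes of D\k{e}bowski~\cite{Deb}, which have power law block entropy, and the subshifts of Jung, Lee and Park~\cite{JLP}, whose return time exponents oscillate. We know of no earlier asymptotic formula for the return times or the Lempel-Ziv complexity of the squarefree numbers.

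We also study the primes, where the closest work concerns \emph{automaticity}: the least number of states of an automaton that recognizes the primes among the integers up to $N$. Shallit~\cite{Shallit} proved a power lower bound. Dubbe~\cite{Dubbe} obtained the lower bound $N\exp(-O((\ln\ln N)^2\ln\ln\ln N))$ and the upper bound $O(N/(\ln N\ln\ln\ln N))$. We improve both, and determine the automaticity and the Lempel-Ziv complexity to within a factor $(\ln N)^{1+o(1)}$.

Section II explains where the constant in (\ref{headline}) comes from. Section III proves the return time law. Section IV applies it to the SWLZ algorithm and then treats the primes. Section V concludes.

\section{Motivation}
This section is heuristic and is not used in the proofs. Deleting the multiples of $4$ and $9$ from the integers gives a sequence of period $36$, which SWLZ copies in one phrase after the first period. Now delete the multiples of all prime squares, and look at $n$ consecutive integers. The squares much smaller than $n$ are few, and those much larger than $n$ seldom delete anything. The return time is governed by the roughly $\sqrt n/\ln n$ squares comparable to $n$.

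Suppose that such a square deletes two integers that survived the smaller squares. Their distance usually identifies the square. The word can then return only at a lag divisible by it, which contributes a factor of about $n$ to the return time. If the square deletes just one survivor, any of about $\sqrt n$ other squares can take its place, and the factor is only about $\sqrt n$. Counting the squares of each kind suggests (\ref{headline}).

The difficulty is to exclude earlier returns. The process is not mixing. Moreover, when the lag is comparable to the input length $N$, the product of the relevant moduli exceeds $N$, so their residues cannot be treated as independent. We will show that an early return forces a rearrangement of moduli with no fixed point, and then count these rearrangements by Fourier analysis.

\section{Return Times and Match Lengths}
We write $\ln$ and $\log$ for the natural and binary logarithms, $\|x\|$ for the distance from $x$ to $\Z$, and $U\ll V$ for $U=O(V)$. Let $\mathcal B$ be a set of pairwise coprime integers greater than $1$, called \emph{moduli}, such that
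\begin{equation}\label{hyp}
B(x):=\#\{b\in\mathcal B:b\le x\}\sim\frac{\kappa x^\alpha}{\ln x},\qquad \kappa>0,\quad 0<\alpha\le\tfrac12 .
\end{equation}
For $k\ge2$, the $k$-th powers of the primes satisfy (\ref{hyp}) with $\alpha=1/k$ and $\kappa=k$. Partial summation gives
\begin{equation}\label{tail}
\sum_{b>x}\frac1b\ll\frac{x^{\alpha-1}}{\ln x}.
\end{equation}

For $i\ge1$, let $\eta_i=1$ if no modulus divides $i$, and $\eta_i=0$ otherwise. The positions $s_1<s_2<\cdots$ of the ones have density $\delta=\prod_b(1-1/b)>0$.

To obtain a stationary version, choose independent uniform residues $\omega_b$ modulo $b$. For $i\in\Z$, let $X_i=1$ if no $b$ divides $\omega_b+i$, and $X_i=0$ otherwise. The process $X$ codes an ergodic rotation of $\prod_b\Z/b\Z$, so it is ergodic and has zero entropy. Every finite word has a limiting frequency in $\eta$, equal to its probability under $X$~\cite{Mirsky,ALR}. This also follows directly from (\ref{tail}) and the Chinese remainder theorem.

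Put $M_0=0$ and, for $r=1,2$,
$$M_r=\lim_{N\to\infty}\frac1N\sum_{s_j\le N}(s_{j+r}-s_j)^{1-\alpha}.$$
The limit exists because words have frequencies and the terms with $s_{j+r}-s_j>T$ contribute $O(T^{-\alpha})$. Define
\begin{equation}\label{const}
a_1=\frac{\kappa(2M_1-M_2)}{1-\alpha},\qquad a_2=\frac{\kappa(M_2-M_1)}{1-\alpha},\qquad c=(1-\alpha)a_1+a_2 .
\end{equation}
For the squarefree numbers, $c=2M_2$, as in (\ref{headline}). Concavity and subadditivity of $x^{1-\alpha}$ give $2^{1-\alpha}M_1\le M_2\le2M_1$. Thus $a_1\ge0$. Since $2^{1-\alpha}>4/3\ge(1+2\alpha)/(1+\alpha)$, we also have
\begin{equation}\label{room}
c-a_1=\frac{\kappa}{1-\alpha}\big((1+\alpha)M_2-(1+2\alpha)M_1\big)>0 .
\end{equation}

For $t\ge0$, the return time at position $t$ is
$$r_n(t)=\min\{d:1\le d\le t,\ \eta_{t-d+1}^{t-d+n}=\eta_{t+1}^{t+n}\},\qquad\min\emptyset=\infty .$$

\head{Theorem 1:} Assume (\ref{hyp}). Fix $0<\epsilon<(c-a_1)/2$ and put $D_\pm=\exp((c\pm\epsilon)n^\alpha)$. Then
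\begin{align}
\#\{0\le t<N:r_n(t)>D_+\}&\ll Nn^{-2}&&\text{for }N\ge D_+,\label{late}\\
\#\{0\le t<N:r_n(t)\le D_-\}&\ll Nn^{-\alpha/2}&&\text{for }N\ge D_-/2.\label{early}
\end{align}
The implied constants depend only on $\mathcal B$ and $\epsilon$.
\medskip

The proof uses four lemmas. Throughout it, $n$ is large and
$$\ell=\ln n,\qquad m=n^\alpha/\ell,\qquad\tau=\epsilon/16,$$
so that $n^m=\exp(n^\alpha)$. We write $U\preceq V$ if $U\le\exp(o(n^\alpha))V$, where the $o(\cdot)$ depends only on $\mathcal B$ and $\epsilon$. We write $U\approx V$ if also $V\preceq U$.

A modulus is \emph{small} if $b\le n/\ell$, \emph{middle} if $n/\ell<b\le n\ell$, and \emph{large} otherwise. There are $o(m)$ small moduli, so their product is $\approx1$. There are $O(m\ell^\alpha)$ middle moduli, so making $\ell^{O(1)}$ choices for each of them costs a factor $\approx1$. In particular, a product of $j$ distinct middle moduli is $\approx n^j$.

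For $t\ge0$ and $b$ not small, let
$$V(t)=\{1\le i\le n:\text{no small modulus divides }t+i\},\qquad S_b(t)=\{i\in V(t):b\mid t+i\}.$$
Let $A_1(t)$ and $A_2(t)$ count the middle moduli with $|S_b(t)|=1$ and $|S_b(t)|\ge2$, respectively. Let $A_0(t)$ count the large moduli dividing one of $t+1,\dots,t+n$.

Let $\mathcal D$ be the set of integers in $(-n,n)$ divisible by some middle modulus. It contains $0$. A \emph{coincidence} of $t$ is a quadruple $(i,i',b,b')$ with $i,i'\in[1,n]$ and $b\ne b'$ not small, such that
$$b\mid t+i,\qquad b'\mid t+i',\qquad i-i'\in\mathcal D .$$
We call $t$ \emph{typical} if it has the following properties.
\begin{enumerate}
\item[(T1)] $|A_1(t)-a_1m|\le\tau m$, $|A_2(t)-a_2m|\le\tau m$ and $A_0(t)\le\tau m$.
\item[(T2)] There are at most $\tau m$ coincidences of $t$.
\item[(T3)] For every small $b$, each class modulo $b$ other than $-t$ contains some $i\in[1,n]$ with $\eta_{t+i}=1$.
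\end{enumerate}

\head{Lemma 1:} Let $N\ge D_-/2$. The proportion of $t\in[0,N)$ violating (T1) is $O(n^{-2})$, and the proportion that are not typical is $O(n^{-\alpha/2})$.

\head{Proof of Lemma 1:} The proportion of $t$ for which some $b>n^6$ divides one of $t+1,\dots,t+n$ is at most $2n\sum_{b>n^6}1/b\ll n^{-2}$. We may therefore ignore these moduli.

Each estimate below applies Markov's inequality to a quantity that expands into $e^{O(\ell^2)}$ terms of size $n^{O(1)}$. Each term depends only on the residues of $t$ modulo the small moduli and $O(\ell)$ others, so its period is $\approx1$. Its average over $[0,N)$ thus differs from its average over a period by $O(N^{-1/2})$. The total error is smaller than every power of $1/n$. By the Chinese remainder theorem, we may compute as if the residues of $t$ were independent and uniform.

\emph{Property (T1).} Let $i_r$ be the $r$-th positive index with $X_i=1$. Put $U_r=i_r-\xi$, with $\xi$ uniform on $(0,1)$ and independent of $X$. The law of $U_r$ is the limiting law of the distance from a random real point to the $r$-th following $s_j$. Integrating over each gap $(s_j,s_{j+1})$ gives
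\begin{equation}\label{moment}
\E U_r^{-\alpha}=(M_r-M_{r-1})/(1-\alpha).
\end{equation}

Condition on the residues of $t$ modulo the small moduli, and fix $T>1$. We claim that, uniformly in these residues and in $b\in[n/T,Tn]$,
\begin{equation}\label{local}
\Pr(|S_b(t)|\ge r)=\Pr(U_r\le n/b)+o(1),\qquad r=1,2.
\end{equation}
Fix $w$, and sieve only by the moduli up to $w$ in defining $V(t)$ and $X$. This adds at most $n\sum_{b'>w}1/b'+B(n)$ points to $V(t)$. Hence both probabilities change by $O(T\sum_{b'>w}1/b')+o(1)$.

The truncated sieve has a fixed period coprime to $b$. A random class modulo $b$ meets $[1,n]$ in a progression whose length has the law of $\lfloor n/b+\xi\rfloor$. Up to an error $o(1)$ in total variation, its first term is uniform modulo the period and independent of this length. Multiplication by the inverse of $b$ modulo the period turns the progression into consecutive integers and preserves divisibility. This proves the claim for the truncated sieve, and letting $w\to\infty$ proves (\ref{local}).

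The moduli below $n/T$ number $O(T^{-\alpha}m)$, and $\sum_{b>Tn}n/b\ll T^{\alpha-1}m$. Sum (\ref{local}) over $b$ using (\ref{hyp}), and let $T\to\infty$. The conditional mean number of middle moduli with $|S_b(t)|\ge r$ is then $(\kappa\E U_r^{-\alpha}+o(1))m$. By (\ref{moment}), $A_j$ has conditional mean $(a_j+o(1))m$ for $j=1,2$. By (\ref{tail}), $A_0$ has conditional mean $o(m)$.

Each $A_j$ is conditionally a sum of independent indicators. Its central moment of any fixed order $2p$ is therefore $O(m^p)$. For $p$ large enough, Markov's inequality shows that (T1) fails with probability $O(n^{-2})$.

\emph{Property (T2).} Put $\rho=\sum_{b>n/\ell}1/b$. We have $\rho\ll n^{\alpha-1}\ell^{-\alpha}$ and $|\mathcal D|\le1+2n\rho\ll n^\alpha\ell^{-\alpha}$. As $\alpha\le1/2$, the number $Z$ of coincidences satisfies
$$\E Z\le n|\mathcal D|\rho^2\ll m\,n^{2\alpha-1}\ell^{1-3\alpha}=o(m).$$
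Write $Z=\sum Z_{bb'}$, summing over unordered pairs of moduli. Terms with disjoint pairs are independent, and $Z_{bb'}\le2(\ell+1)^2$. Given the residues modulo $b$ and $b'$, the mean of $\sum_{b''\ne b,b'}Z_{bb''}$ is at most $2(\ell+1)|\mathcal D|\rho\ll\ell$. It follows that $\operatorname{Var}Z\ll\ell^2\E Z$. Thus (T2) fails with probability $O(\ell^2/m)=O(n^{-\alpha/2})$.

\emph{Property (T3).} Fix a small $b$ and a class modulo $b$, and take the first $J=\lfloor\ell\rfloor$ members of the class in $[1,n]$. If the class is not $-t$, then $b$ removes none of them. Choose a fixed $w$ with $\sum_{b'>w}1/b'<\delta/4$. The other moduli up to $w$ leave at least $\delta J-O(1)$ members. Those in $(w,J]$ remove at most $\delta J/4+B(J)$. So at least $p=\lceil\delta J/2\rceil$ members remain.

A modulus $b'>J$ other than $b$ removes at most one member. To remove them all, $p$ distinct such moduli must each remove one. This has probability at most
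$$\frac1{p!}\Big(J\sum_{b'>J}\frac1{b'}\Big)^p\le\big(O(J^{\alpha-1})\big)^p,$$
which is smaller than every power of $1/n$. There are at most $n^2$ choices of $b$ and the class. \done

Let $\mathcal W_n$ be the set of words $\eta_{t+1}^{t+n}$ for which $t\ge0$ satisfies (T1).

\head{Lemma 2:} $|\mathcal W_n|\preceq\exp((c+3\tau)n^\alpha)$.

\head{Proof of Lemma 2:} Specify the residues of $t$ modulo the small moduli, and the set of middle moduli with $|S_b(t)|\ge2$. There are $\approx1$ choices. The residues modulo the members of this set can be chosen in $\preceq n^{(a_2+\tau)m}$ ways. These data account for all the zeros of the word except at most $j=(a_1+2\tau)m$. The remaining zeros can be placed in at most $(en/j)^j\approx n^{(1-\alpha)j}$ ways. Now use (\ref{const}). \done

The next lemma describes what a return requires.

\head{Lemma 3:} Let $t\ne t'$ be typical, with $\eta_{t+1}^{t+n}=\eta_{t'+1}^{t'+n}$. Let $F$ be the set of middle moduli dividing $t-t'$. There are sets $I,I'$ of middle moduli, each disjoint from $F$, a bijection $\sigma:I\to I'$, and integers $u_b\in[1,n]$ such that
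\begin{equation}\label{match}
\sigma(b)\ne b,\qquad b\mid t+u_b,\qquad\sigma(b)\mid t'+u_b\qquad(b\in I),
\end{equation}
and
\begin{equation}\label{sizes}
|I|\le(a_1+\tau)m,\qquad|F|+|I|\ge(a_1+a_2-7\tau)m .
\end{equation}

\head{Proof of Lemma 3:} For small $b$, the common word vanishes on the class $-t'$ modulo $b$. By (T3), $t\equiv t'\pmod b$. Hence $V(t)=V(t')$.

Call a position $i$ \emph{bad} if it occurs in a coincidence of $t$ or $t'$, or if a large modulus divides $t+i$ or $t'+i$. Coincidences are symmetric in $(i,b)$ and $(i',b')$, so there are at most $4\tau m$ bad positions. If several moduli that are not small divide $t+i$, each is the third entry of a coincidence of $t$. Therefore at most $5\tau m$ middle moduli have a bad position in $S_b(t)$.

We claim that a middle modulus $b$ lies in $F$ whenever $S_b(t)$ contains two positions $i\ne i'$ with $i$ not bad. Both positions lie in $V(t')$ and carry zeros. So $b_1\mid t'+i$ and $b_2\mid t'+i'$ for some $b_1,b_2$ that are not small. Since $i-i'\in\mathcal D$ and $i$ is not bad, $b_1=b_2$. Now $b$ and $b_1$ both divide $i-i'$, while $0<|i-i'|<n<(n/\ell)^2$. Coprimality forces $b_1=b$, and so $b\mid t-t'$. By symmetry, the claim also holds for $S_b(t')$.

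Let $I$ consist of the middle moduli $b\notin F$ for which $S_b(t)$ is a single position $u_b$ that is not bad. The claim and (T1) give (\ref{sizes}). The positions $u_b$ are distinct, since they are not bad.

For $b\in I$, exactly one modulus divides $t'+u_b$, and it is a middle one. Call it $\sigma(b)$. It differs from $b$ because $b\notin F$. It is not in $F$, since it would then also divide $t+u_b$ and make $u_b$ bad. Finally, if $\sigma(b)=\sigma(b')$ with $b\ne b'$, the claim for $t'$ would put $\sigma(b)$ in $F$. Thus $\sigma$ is injective, and we take $I'=\sigma(I)$. \done

\head{Lemma 4:} Put $D=D_-$. There is $\zeta>0$ such that, for all large $n$ and every real $t_0$, at most $D\exp(-\zeta n^\alpha)$ pairs of typical integers satisfy
$$t_0\le t\le t_0+D,\qquad0<t-t'\le D,\qquad\eta_{t+1}^{t+n}=\eta_{t'+1}^{t'+n}.$$

\head{Proof of Lemma 4:} There are $\approx1$ choices for the sets $F,I,I'$ of Lemma 3, so fix a choice that occurs. Let $Q,P,P'$ be the products of their members, and put
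$$v=|I|,\qquad H=\frac{Q\max(P,P')}{D},\qquad\nu=|F|+v-(c-\epsilon)m .$$
Then $P\approx P'\approx n^v$ and $H\approx n^\nu$. Since $Q\mid t-t'$, we have $Q\le D$. Together with (\ref{sizes}) and $a_1+a_2-c=\alpha a_1$, this gives
\begin{equation}\label{nu}
\alpha v+\epsilon m/2\le\nu\le v+o(m).
\end{equation}
Our choice of $\epsilon$, which (\ref{room}) permits, gives $v\le(c-2\epsilon+\tau)m$. Consequently
\begin{equation}\label{HQ}
H\le Qn^{-\epsilon m/2}.
\end{equation}

\emph{Step 1: Passing to frequencies.} Let $\psi(x)=(\sin(\pi x/2)/x)^2$. It is nonnegative, is at least $1$ on $[-1,1]$, and has Fourier transform supported in $[-1/2,1/2]$. By Poisson summation, for $T\ge1$ and real $j_0,\beta$, the sum
$$\sum_{j\in\Z}\psi((j-j_0)/T)e^{2\pi ij\beta}$$
is $O(T)$, and vanishes unless $\|\beta\|\le1/T$.

For fixed $\sigma$, bound the number of pairs by summing the weight
$$\psi\Big(\frac{t-t_0}D\Big)\psi\Big(\frac{t'-t_0}D\Big)\prod_{b\in I}\psi\Big(\frac{u_b}n\Big)$$
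over all integers $t,t',u_b$ satisfying $Q\mid t-t'$ and (\ref{match}). Expand the divisibility conditions in additive characters. This produces a factor $1/(QPP')$ and phases
$$x_0(t-t')+\sum_{b\in I}x_b(t+u_b)-\sum_{b\in I}x'_{\sigma(b)}(t'+u_b),$$
where $x_0\in Q^{-1}\Z/\Z$, and $x_b$ for $b\in I$ and $x'_b$ for $b\in I'$ lie in $b^{-1}\Z/\Z$. The sum over $t,t',u_b$ vanishes unless
\begin{equation}\label{dual1}
\Big\|x_0+\sum_{b\in I}x_b\Big\|\le\frac1D,\qquad\Big\|x_0+\sum_{b\in I'}x'_b\Big\|\le\frac1D
\end{equation}
and
\begin{equation}\label{dual2}
\|x_b-x'_{\sigma(b)}\|\le1/n\qquad(b\in I).
\end{equation}
Each remaining triple $(x_0,x,x')$ contributes $\preceq D^2n^v/(QPP')\approx D/H$.

Write the two sums in (\ref{dual1}), modulo $1$, as $h/(QP)$ and $h'/(QP')$ with integers $|h|,|h'|\le H$. By the Chinese remainder theorem, $h$ determines $(x_0,x)$, and prescribing $x_b$ is equivalent to prescribing $h$ modulo $b$. The same holds for $h'$ and $(x_0,x')$. Multiplying both sums by $PP'$ shows that $(h,h')$ belongs to the lattice
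$$\Gamma=\{(h,h')\in\Z^2:hP'\equiv h'P\pmod Q\},$$
which has determinant $Q$. Since $2H<Q$, the integer $h$ determines $h'$, and hence the whole triple.

For each $h$ arising from (\ref{dual1}), let $\Phi(h)$ count the bijections $\sigma:I\to I'$ that have no fixed point and satisfy (\ref{dual2}). The number of pairs to be bounded is
\begin{equation}\label{goal}
\preceq\frac DH\sum_h\Phi(h).
\end{equation}

\emph{Step 2: Few frequencies contribute.} Put $g=\lfloor\epsilon m/8\rfloor$. We show that
\begin{equation}\label{support}
\#\{h:\Phi(h)>0\}\preceq Hn^{-g/8}.
\end{equation}
By (\ref{nu}), $g\le v/3$ and $n^{2g}\le H$. Let $(h_0,h_0')$ be a nonzero vector of $\Gamma$ of least maximum norm $\lambda$. The usual lattice point bound in the plane gives $O(1+H/\lambda+H^2/Q)$ points of $\Gamma$ in $[-H,H]^2$. If $\lambda>n^{g/8}$, this and (\ref{HQ}) prove (\ref{support}).

Suppose that $\lambda\le n^{g/8}$. For a lattice point in the square, $hh_0'-h'h_0$ is a multiple of $Q$ of absolute value at most $2H\lambda<Q$. Thus $(h,h')=j(h_0,h_0')$ for an integer $|j|\le H$. Both $h_0$ and $h_0'$ are nonzero, because $\lambda<Q$ and $PP'$ is coprime to $Q$.

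If $\Phi(h)>0$, take a bijection $\sigma$ counted by it. Each pair $(b,\sigma(b))$ has two distinct entries and shares an entry with at most two other pairs. We can therefore select $g$ pairs involving $2g$ distinct moduli. There are $\approx1$ choices for the set of their first entries, and at most $v^g\le n^{\alpha g}$ choices for the partners. By (\ref{dual2}), the values $x_b,x'_{\sigma(b)}$ on these pairs have at most $(n\ell(2\ell+1))^g\approx n^g$ possibilities.

These values prescribe $jh_0$ modulo $g$ of the moduli, and $jh_0'$ modulo the other $g$. They determine $j$ modulo an integer that is at least $(n/\ell)^{2g}/|h_0h_0'|$. This leaves $\preceq Hn^{-7g/4}$ values of $j$. The total is $\preceq Hn^{(1+\alpha-7/4)g}\le Hn^{-g/4}$, which proves (\ref{support}).

\emph{Step 3: Large values of $\Phi$ are rare.} Put $p=1+\epsilon/(3\alpha c)$. We show that, uniformly for $\phi\ge1$,
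\begin{equation}\label{level}
\#\{h:\Phi(h)\ge\phi\}\preceq H\phi^{-p}.
\end{equation}
Let $\nu'=\min(v,\lfloor\nu\rfloor)$. By (\ref{nu}), $n^{\nu'}\approx H$, so prescribing $\nu'$ of the values $x_b$ leaves $\preceq1$ choices for $h$. Also $\nu'\ge\alpha v+\epsilon m/3$ and $v\le cm$, so $\nu'/(\alpha v)\ge p$.

For $b\in I$, count the $b'\in I$ with $\|x_{b'}-x_b\|\le2/n$, and round this count down to a power of two, $\mu_b$. If $\sigma$ and $\sigma_0$ both satisfy (\ref{dual2}), then $\sigma_0^{-1}(\sigma(b))$ is one of these $b'$. Hence
\begin{equation}\label{perm}
\Phi(h)\le2^v\prod_{b\in I}\mu_b .
\end{equation}
Fix all the $\mu_b$, in $\approx1$ ways. For each power of two $\mu\ge\ell$, choose a maximal family of points $x_b$ with $\mu_b=\mu$ whose mutual distances exceed $4/n$. Their $2/n$-neighborhoods are disjoint, so the family has at most $v/\mu$ members. All the families together have at most $2v/\ell$ members. Fix their indices and values, in at most $2^v(n\ell)^{2v/\ell}\approx1$ ways.

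If $\mu_b\ge\ell$, then $x_b$ is within $4/n$ of a member of its family. It now has at most $(8\ell+1)v/\mu_b$ possible values. If $\mu_b<\ell$, it has at most $n\ell$. As $\mu_b\le v\le n^\alpha$, in either case the number of values is at most $\ell^{O(1)}n\mu_b^{-1/\alpha}$.

Prescribe $x_b$ for the $\nu'$ indices with the largest $\mu_b$. If $\Phi(h)\ge\phi$, then (\ref{perm}) shows that the product of these $\mu_b$ is at least $(2^{-v}\phi)^{\nu'/v}$. The number of such $h$ is therefore $\preceq n^{\nu'}\phi^{-\nu'/(\alpha v)}\preceq H\phi^{-p}$.

\emph{Step 4: Summing.} Use (\ref{support}) for the terms with $\Phi(h)\le n^{g/16}$, and apply (\ref{level}) to dyadic ranges for the others. This gives
$$\sum_h\Phi(h)\preceq H\big(n^{-g/16}+n^{-(p-1)g/16}\big).$$
Since $n^g\approx\exp(\epsilon n^\alpha/8)$, the lemma follows from (\ref{goal}). \done

\head{Proof of Theorem 1:} Divide $[0,N)$ into $O(N/D_+)$ intervals of length at most $D_+$. If $r_n(t)>D_+$, then $t$ is the first position of its interval carrying its word. By Lemma 1, the number of such $t$ is $O(Nn^{-2}+|\mathcal W_n|N/D_+)$. Lemma 2 now gives (\ref{late}).

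The map $t\mapsto t'=t-r_n(t)$ is injective where it is defined, since $t$ is the next occurrence of the word at $t'$. By Lemma 1, there are $O(Nn^{-\alpha/2})$ values $t<N$ for which $t$ or $t'$ is not typical. For the others, cover $[0,N)$ by $O(N/D_-)$ intervals of length $D_-$ and apply Lemma 4. This proves (\ref{early}). \done

We now pass to stationary processes. For a two-sided sequence $x$, let $R_n(x)$ be the least $d\ge1$ with $x_{1-d}^{n-d}=x_1^n$. The match length in a window of size $n$ is $L_n(x)=\max\{j:R_j(x)\le n\}$. For an irrational $\theta\in(0,1/2)$, define
$$Y_i=X_{\lfloor i\theta+\xi\rfloor},\qquad i\in\Z,$$
where $\xi$ is uniform on $[0,1)$ and independent of $X$.

\head{Corollary 1:} Assume (\ref{hyp}). With probability 1,
$$\lim_{n\to\infty}\frac{\ln R_n(X)}{n^\alpha}=c,\qquad L_n(X)\sim\Big(\frac{\ln n}c\Big)^{1/\alpha}.$$
The process $Y$ is stationary and totally ergodic, and obeys the same laws with $c\theta^\alpha$ in place of $c$.

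\head{Proof of Corollary 1:} Letting $N\to\infty$ in Theorem 1 gives $\Pr(R_n(X)>D_+)\ll n^{-2}$ and $\Pr(R_n(X)\le D_-)\ll n^{-\alpha/2}$. Apply the Borel-Cantelli lemma along $n=\lceil(1+\epsilon)^j\rceil$, use that $R_n$ is nondecreasing, and let $\epsilon\to0$. This proves the first law. The second follows by inversion, as in~\cite{JB}.

The process $Y$ codes the time-$\theta$ map of the unit suspension flow over the rotation defining $X$. This flow is ergodic and has only rational eigenfrequencies. Its time-$j\theta$ map is therefore ergodic for every $j\ge1$.

The vector $(\lfloor i\theta+\xi\rfloor)_{i=1}^n$ takes at most $n+1$ values. By Lemma 1, $Y_1^n$ lies in a fixed set of at most $(n+1)|\mathcal W_{\lceil\theta n\rceil+1}|$ words, with probability $1-O(n^{-2})$. For any word $w$, the event $\{Y_1^n=w,\ R_n(Y)>D\}$ has probability at most $1/D$, because its shifts by $0,\dots,\lfloor D\rfloor$ are disjoint. Lemma 2 gives
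\begin{equation}\label{Ytail}
\Pr\big(\ln R_n(Y)>(c\theta^\alpha+\epsilon)n^\alpha\big)\ll n^{-2},
\end{equation}
and the almost sure upper bound follows.

A maximal run of $r$ equal symbols of $X$ becomes a run of $Y$ whose length is within $1$ of $r/\theta$. Since $1/\theta>2$, that length determines $r$. Suppose that $Y_1^n$ returns at lag $d$, and consider the maximal runs of $Y$ contained in $[2,n-1]$. The block of $X$ producing them then returns at a lag between $1$ and $d$. For large $n$, this block starts at an index that does not depend on $n$, and by the ergodic theorem it has length $\theta n-o(n)$. The law for $X$ holds almost surely at all starting indices simultaneously, which gives the lower bound. \done

\section{Convergence Rate of the Compression Ratio}
We use the SWLZ code of~\cite{WZ94,JB} on a binary input of length $N$. Each phrase is the longest prefix of the unread input that has a copy starting in the preceding $n_w$ positions, with overlap allowed. If there is no such copy, the phrase is a single symbol. A phrase of length $\lambda$ costs
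\begin{equation}\label{cost}
1+\min\{\lceil\log n_w\rceil+\gamma\log(\lambda+1),\ \lambda\}
\end{equation}
bits, where $\gamma$ is a constant depending on the code for integers.

We start with an empty window, so that $n_w=N$ is allowed. Let $z(N,n_w)$ be the number of phrases and $R_{SWLZ}(N,n_w)$ the number of bits per input symbol. The quantity $z(N,N)$ is the \emph{Lempel-Ziv complexity}.

\subsection{The Squarefree Numbers and Other Sieves}
\head{Theorem 2:} Assume (\ref{hyp}), let $c$ be given by (\ref{const}), and put $L_o=(c^{-1}\ln n_w)^{1/\alpha}$. For the input $\eta_1^N$, as $n_w\to\infty$,
\begin{equation}\label{rate}
z(N,n_w)\sim\frac N{L_o},\qquad R_{SWLZ}(N,n_w)\sim\frac{\log n_w}{L_o},
\end{equation}
uniformly in $N\ge n_w$. In particular, the $k$-free numbers have compression ratio asymptotic to $c^k/((\ln2)(\ln n_w)^{k-1})$, and (\ref{headline}) holds.

\head{Proof of Theorem 2:} Fix a small $\epsilon>0$. For the upper bounds, take the largest $n$ with $D_+\le n_w$. A phrase shorter than $n$, other than the last one, starts at a position $t+1$ with $r_n(t)>n_w$. By (\ref{late}),
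$$z(N,n_w)\le N/n+O(N/n^2)+1 .$$
Since $\log(\lambda+1)\ll\log n+\lambda/n$, the length fields in (\ref{cost}) use $O((N/n)\log n)$ bits in total. As $\log n=o(\log n_w)$, we obtain $R_{SWLZ}\le(1+o(1))(\log n_w)/n$.

For the lower bounds, take the least $n$ with $D_-\ge n_w$. Then $D_-\le2N$ for large $n_w$. In a phrase of length $\lambda>(1+\epsilon)n$, at least $\lambda-n\ge\epsilon\lambda/(1+\epsilon)$ positions $t+1$ satisfy $r_n(t)\le n_w$. By (\ref{early}), these phrases cover only $o(N)$ symbols.

The remaining phrases have length at most $(1+\epsilon)n$, so they number at least $(1-o(1))N/((1+\epsilon)n)$. Since $n\ge\log n_w$, each costs at least
$$\min(\log n_w,\lambda)\ge\frac{\lambda\log n_w}{(1+\epsilon)n}$$
bits. Hence $R_{SWLZ}\ge(1-o(1))(\log n_w)/((1+\epsilon)n)$. The two choices of $n$ are asymptotic to $(\ln n_w/(c\pm\epsilon))^{1/\alpha}$, and we let $\epsilon\to0$. \done

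\head{Corollary 2:} Assume (\ref{hyp}). For almost every realization of $X$, the lower and upper limits of $R_{SWLZ}(N,n_w)$ as $N\to\infty$ are both asymptotic to $(\log n_w)/L_o$ as $n_w\to\infty$. For the totally ergodic process $Y$, they are almost surely asymptotic to $\theta(\log n_w)/L_o$.

\head{Proof of Corollary 2:} The preceding proof needs only that late returns have frequency $O(n^{-2})$ and early returns have frequency $o(1)$. The ergodic theorem supplies these frequencies, using Theorem 1 for $X$, and (\ref{Ytail}) and Corollary 1 for $Y$. \done

When $N\to\infty$ first, the same proofs apply if the initial window is sent uncompressed, as in~\cite{JB}. Thus the upper bound proposed there has the correct order for these sources, and it needs no additional assumption.

\subsection{The Primes}
The notation introduced in this subsection is independent of Section III. Fix a base $q\ge2$. Following~\cite{Dubbe}, let $A_q(N)$ be the least number of states of a deterministic automaton that decides primality for all positive integers up to $N$, reading their base $q$ digits from the least significant one.

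\head{Theorem 3:} Let the input be the indicator sequence of the primes. For every $\epsilon>0$ and all sufficiently large $N$,
$$\frac N{(\ln N)^{3+\epsilon}}\le z(N,N)\ll\frac{N\ln\ln N}{(\ln N)^2},\qquad
\frac N{(\ln N)^{3+\epsilon}}\le A_q(N)\ll\frac{N(\ln\ln N)^2}{(\ln N)^2}.$$
The lower bound also holds for $z(N,n_w)$ with any window size.
\medskip

As in~\cite{Dubbe}, we bound the number of occurrences of one pattern of primes. Many occurrences force the pattern to avoid many residue classes. This step uses the pair counting of Gallagher's larger sieve~\cite{Gal}, which Elsholtz~\cite{Els} applied to sumsets in the primes. Our gain comes from then applying Tur\'an's variance argument inside the sparse set of integers without small prime factors. We need the following published estimate.

\head{Theorem 4 (Montgomery and Vaughan~\cite{MV}):} Let $r\ge2$ be a fixed even integer. For positive integers $W,H$, put $\rho=\varphi(W)/W$, where $\varphi$ is Euler's function. Then
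$$\frac1W\sum_{t=1}^W\big(\#\{0\le j<H:\gcd(t+j,W)=1\}-\rho H\big)^r\ll_r(\rho H)^{r/2}+\rho H .$$

Fix $0<\epsilon<1/10$, and put
$$y=\ln N,\qquad w=N^{1/(\ln y)^2},\qquad M=\lceil y^\epsilon\rceil .$$
Let $d$ be a power of $q$, possibly $1$, and let $L\asymp y^{3+6\epsilon}$ be an integer. Define
$$E_t=\{0\le h<L:t+dh\text{ is prime}\}.$$
Implied constants may depend on $q$ and $\epsilon$, but not on $d$.

\head{Lemma 5:} All but $O(Ny^{-10})$ integers $t\in[0,N)$ satisfy $t>w$ and the following two properties.
\begin{enumerate}
\item[(i)] $|E_t|\ll L(\ln y)^2/y$.
\item[(ii)] If $|E_t|\ge L/(2y)$, fewer than $M$ integers $t'\in(w,N)$ have $E_{t'}=E_t$.
\end{enumerate}

\head{Proof of Lemma 5:} Let $\mathcal P$ be the set of primes in $(T,2T]$, where $T=y^{1+2\epsilon}$. Let $W$ be the product of the primes $p\le w$ with $p\nmid q$ and $p\notin\mathcal P$. Mertens' theorem gives $\rho=\varphi(W)/W\asymp(\ln y)^2/y$. Put
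$$G_t=\{0\le h<L:\gcd(t+dh,W)=1\}.$$
For $t>w$, we have $E_t\subseteq G_t$. We first show that, apart from $O(Ny^{-10})$ values of $t$,
\begin{equation}\label{equi}
\#\{h\in G_t:h\equiv a\ (\mathrm{mod}\ k)\}=(1+O(y^{-\epsilon/2}))\frac{\rho L}k
\end{equation}
for every $a$ and every product $k$ of at most two distinct primes of $\mathcal P$, including $k=1$.

The class in (\ref{equi}) has $H=L/k+O(1)$ members in $[0,L)$, and $\rho H\gg y^{2\epsilon}$. Since $dk$ is invertible modulo $W$, Theorem 4 bounds the $r$-th central moment of the count by $O((\rho H)^{r/2})$ when $t$ is uniform modulo $W$.

To transfer this bound to $t\in[0,N)$, fix at most $r$ values of $h$, and consider the indicator that all of them belong to $G_t$. Apply inclusion-exclusion over the primes dividing $W$. The indicator lies between the truncations of orders $K-1$ and $K$, where $K=\lfloor(\ln y)^2/4\rfloor$. Each truncation has at most $w^K\le N^{1/4}$ terms, each of period at most $N^{1/4}$. Its averages over $[0,N)$ and modulo $W$ therefore differ by $O(N^{-1/2})$. The means of the two truncations modulo $W$ differ by at most
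$$\frac1{K!}\Big(r\sum_{p\le w}\frac1p\Big)^K\le\Big(O\Big(\frac r{\ln y}\Big)\Big)^K,$$
which is smaller than every power of $1/y$.

The $r$-th moment expands into $y^{O(r)}$ such indicators with bounded coefficients, so the moment bound also holds over $[0,N)$. By Markov's inequality, each instance of (\ref{equi}) fails for $O(Ny^{-\epsilon r/2})$ values of $t$. There are $O(y^5)$ pairs $(a,k)$, and a sufficiently large fixed $r$ proves the assertion.

Now let $t>w$ satisfy (\ref{equi}). The case $k=1$ gives (i). Suppose that (ii) fails, with distinct integers $t_1,\dots,t_M$ sharing the pattern $E_t$. Let $\nu_p$ be the number of classes they occupy modulo $p$. Each nonzero difference $t_i-t_j$ has at most $y/\ln T$ prime factors in $\mathcal P$. Thus
$$\sum_{p\in\mathcal P}(M-\nu_p)\le\binom M2\frac y{\ln T}=o(M|\mathcal P|),\qquad
\Lambda:=\sum_{p\in\mathcal P}\frac{\nu_p}p\asymp\frac M{\ln y}.$$

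Let $f(h)$ count the primes of $\mathcal P$ dividing $\prod_i(t_i+dh)$. It vanishes on $E_t$, where every factor is a prime exceeding $w>2T$. For $h$ uniform in $G_t$, (\ref{equi}) gives
$$\E f=(1+O(y^{-\epsilon/2}))\Lambda,\qquad\E f^2\le(1+O(y^{-\epsilon/2}))(\Lambda^2+\Lambda).$$
Chebyshev's inequality now yields $|E_t|/|G_t|\ll y^{-\epsilon/2}+1/\Lambda\ll y^{-\epsilon/2}$. But $|E_t|\ge L/(2y)$ implies $|E_t|/|G_t|\gg(\ln y)^{-2}$, a contradiction. \done

\head{Proof of Theorem 3:} \emph{Lower bounds.} Suppose that $\mathcal T\subseteq[0,N)$ is a set of integers with $|\mathcal T|\gg N/L$ and $\sum_{t\in\mathcal T}|E_t|\sim|\mathcal T|L/y$. The exceptions in Lemma 5 contribute a negligible part of this sum. The terms with $|E_t|<L/(2y)$ contribute at most a fraction $1/2+o(1)$. By (i), the other values of $t$ number $\gg|\mathcal T|/(\ln y)^2$. By (ii),
\begin{equation}\label{distinct}
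\#\{E_t:t\in\mathcal T\}\gg\frac{|\mathcal T|}{M(\ln y)^2}.
\end{equation}

For the parsing, take $d=1$ and $\mathcal T=[1,N-L]$. The prime number theorem gives the required sum. The first occurrence of a word of length $L$ cannot lie inside one phrase, so there are at most $Lz(N,n_w)$ distinct such words; see also~\cite{RRRS}. Hence
$$z(N,n_w)\gg\frac N{LM(\ln y)^2}.$$

For the automaton, monotonicity of $A_q$ lets us assume $N=q^j$. Choose $i$ with $q^i\asymp y^{3+6\epsilon}$, and take
$$d=q^{j-i},\qquad L=(q-1)q^{i-1},\qquad\mathcal T=[N/q,N/q+d).$$
The progressions $\{t+dh:0\le h<L\}$ with $t\in\mathcal T$ partition $[N/q,N)$, so the prime number theorem again gives the required sum. The lowest $j-i$ digits of $t+dh$ depend only on $t$, and the highest $i$ digits only on $h$. The state reached after reading the lowest digits must therefore determine $E_t$. By (\ref{distinct}), $A_q(N)\gg N/(LM(\ln y)^2)$.

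Since $LM(\ln y)^2=o(y^{3+8\epsilon})$ and $\epsilon$ is arbitrary, both lower bounds follow.

\emph{Upper bounds.} Put $k_0=y/(8\ln y)$. The integers in $[0,y^2]$ have at most $N^{1/4+o(1)}$ subsets of size at most $k_0$.

When $n_w=N$, extend each phrase except the last by the following symbol. None of the resulting words occurs earlier, so they are distinct. Their total length is at most $2N$, and together they contain at most $2\pi(N)$ ones. Thus $O(N/y^2)$ of them are longer than $y^2$, and $O(\pi(N)/k_0)$ have more than $k_0$ ones. At most $N^{1/3}$ others remain. This proves the bound on $z(N,N)$.

For the automaton, take as states the distinct sets
$$C_{j,t}=\{h\ge0:t+q^jh\text{ is a prime at most }N\},\qquad j\ge0,\quad0\le t<q^j.$$
Start in $C_{0,0}$. On reading the digit $a$, move from $C$ to $\{h:a+qh\in C\}$, and accept when the state contains $0$. There are $O(N/y^2)$ pairs $(j,t)$ with $q^j\le N/y^2$. For each of the $O(\ln y)$ values of $j$ with $N/y^2<q^j\le N$, at most $\pi(N)/k_0$ of the sets have more than $k_0$ elements. Every other state is a subset of $[0,y^2]$ of size at most $k_0$. The total is $O(N(\ln y)^2/y^2)$. \done

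\section{Conclusion}
For sieves satisfying (\ref{hyp}), one constant, computed from the gaps between surviving integers, determines the leading asymptotics of the logarithmic return time, the match length and the SWLZ compression ratio. The compression formula holds for the integer sequence itself, for all growing windows up to the input length. Irrational sampling gives totally ergodic processes with the same exponents.

Two questions remain open here. Our proof uses $\alpha\le1/2$, and for $1/2<\alpha<1$ two deleted positions should no longer suffice to identify a modulus. For the primes, Theorem 3 places the exponent of $\ln N$ between $2$ and $3$. A random model suggests that $2$ is correct, but we have not proved this.

\end{document}
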